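# Nonlinear model predictive control with learned salvage values: loss bounds at a fixed horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear model predictive control (NMPC) with a fixed horizon typically incurs a loss in every period. We show that the average loss vanishes if the salvage value is learned from earlier plans, and we determine how fast. Suppose that nearly optimal trajectories stay close, in mean square, to a set of covering dimension $d$. This set need not be known and may carry cycles, chaos or stochastic dynamics. Then the expected loss accumulated over $T$ periods is bounded for $d<2$, is $O(\ln T)$ for $d=2$, and is $O(T^{1-2/d})$ for $d>2$.

Under regularity and interiority conditions we prove this with horizon one, for concave stochastic problems and for nonconcave deterministic problems in reduced form. Here the constants may be exponential in the state dimension. For smooth, strongly concave stochastic problems with contracting affine dynamics and constraints on the controls only, a sufficiently long fixed horizon gives constants that depend neither on the state dimension nor on the discount factor. For the concave problems and every $d>2$, no planner with bounded foresight can improve the exponent $1-2/d$ in the worst case.

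## 1. Introduction

NMPC approximates an infinite horizon decision problem by repeatedly solving a problem with $N$ periods and applying its first decision. Grüne, Semmler and Stieler (2015) proposed it for economic models, both as an alternative to dynamic programming on a grid and as a description of agents with limited information. Assuming a turnpike at an optimal equilibrium, they bound the discounted loss by $\delta(N)/(1-\beta)$, where $\beta$ is the discount factor and $\delta(N)\to0$.

The factor $1/(1-\beta)$ appears because the planner repeats its error forever. The authors remark that a salvage value could help at short horizons if there were a sensible way to find it. They also leave open the analysis of more complicated limit dynamics and of stochastic problems.

In this paper the planner computes the salvage value from its own past plans, along a single trajectory and without restarts. We ask to what extent such experience can replace foresight. The answer depends on the dimension $d$ of the set on which the optimal dynamics settles. With

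$$\Phi_d(T):=\begin{cases}1,&d<2,\\ 1+\ln T,&d=2,\\ T^{1-2/d},&d>2,\end{cases}$$

and under a mean square turnpike inequality for this set (Assumption 3.1), we obtain the following results.

- With horizon one, the undiscounted loss over $T$ periods is $O(\Phi_d(T))$. This holds for concave stochastic problems (Theorem 3.5) and for nonconcave deterministic problems in reduced form (Theorem 3.7), under second order and interiority conditions. For $d<2$ the total loss is finite and the closed loop converges exactly to the set.
- For smooth, strongly concave stochastic problems with contracting affine dynamics and control constraints only, every horizon $N\ge N_0$ gives a discounted loss of at most $CNq^N\Phi_d(1/(1-\beta))$ with $q<1$ (Theorem 3.10). The numbers $C$, $q$ and $N_0$ depend only on the constants in the assumptions. For $d<2$ the factor $1/(1-\beta)$ thus disappears.
- For these concave classes and $d>2$, the exponent $1-2/d$ is optimal in the worst case among all planners with bounded foresight, whatever their memory and computing power (Theorem 4.1).

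Most estimates for economic NMPC without terminal conditions leave an error per period that vanishes only as $N\to\infty$; see Grüne (2013) for equilibria, and Müller and Grüne (2016) and Schwenkel et al. (2024) for periodic orbits. Terminal conditions remove this error when the optimal orbit is known, see Mair et al. (2026). Closest to our question are Zanon and Faulwasser (2018), who show that a linear salvage value restores convergence to an optimal equilibrium of an undiscounted problem. Its slope can be inferred from the plans, cf. Faulwasser and Zanon (2020). Terminal costs are learned from repetitions of a task in Rosolia and Borrelli (2018), and Woodford (2019) models agents who combine finite planning with learned values.

Our rules for horizon one build on known ideas. Updating an optimistic value function along a trajectory goes back to Korf (1990) and Barto et al. (1995). Tangent planes are used in this way by Pereira and Pinto (1991) and Birge and Zhao (2007). In the complexity bounds for such methods by Lan (2022) and Leclère (2026), the exponent grows with the state dimension. Barros and Guigues (2026) and Barros et al. (2026) obtain dimension free bounds for finitely many stages. Covering numbers also govern the regret of episodic learning, see Ni et al. (2019) and Sinclair et al. (2023), and Judd et al. (2011) advocate solving economic models on their ergodic set only. To our knowledge, the rate $\Phi_d$ for a receding horizon closed loop, its uniformity in Theorem 3.10 and the matching lower bound are new.

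Section 2 describes the scheme. Section 3 contains the upper bounds and Section 4 the lower bound. Section 5 gives examples, Section 6 comments on the implementation, and Section 7 concludes.

## 2. Nonlinear model predictive control with salvage values

### 2.1. Problem formulation

For $\beta\in(0,1)$ we consider

$$V(x_0):=\sup\ E\sum_{t=0}^\infty\beta^tg(x_t,u_t),\qquad x_{t+1}=\varphi(x_t,u_t,\xi_t). \tag{2.1}$$

The shocks $\xi_t$ are i.i.d., and $u_t\in U(x_t)$ is chosen before $\xi_t$ is observed. The state space $X\subset\mathbb R^n$ is compact and convex. The sets $U(x)$ are nonempty and have a compact graph $\Omega$. The functions $g$ and $\varphi(\cdot,\cdot,\xi)$ are continuous on $\Omega$, and $\varphi$ is measurable with values in $X$. All norms are Euclidean, and $E_t$ denotes the expectation given the history up to the choice of $u_t$.

The value function is the fixed point of the Bellman operator

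$$\mathcal TW(x):=\max_{u\in U(x)}\big\{g(x,u)+\beta EW(\varphi(x,u,\xi))\big\}.$$

The *loss* of a decision is

$$\ell(x,u):=V(x)-g(x,u)-\beta EV(\varphi(x,u,\xi))\ge0 .$$

Along an admissible process we write $\ell_t=\ell(x_t,u_t)$ and $R_T:=E\sum_{t<T}\ell_t$. By telescoping, the expected discounted payoff $J$ of the process satisfies

$$V(x_0)-J=E\sum_{t\ge0}\beta^t\ell_t=(1-\beta)\sum_{T\ge1}\beta^{T-1}R_T. \tag{2.2}$$

### 2.2. The idea of learning the salvage value

Fix a horizon $N$. In each period $t=0,1,2,\dots$ the planner proceeds as follows.

1. It maximizes $E[\sum_{k<N}\beta^kg(\hat x_k,\hat u_k)+\beta^NW_t(\hat x_N)]$ over adapted plans with $\hat x_0=x_t$, where $W_t$ is the current salvage value.
2. It records the value $v_t=\mathcal T^NW_t(x_t)$. In concave problems it also records a shadow price $p_t$, that is, a supergradient of $\mathcal T^NW_t$ at $x_t$.
3. It applies $u_t=\hat u_0$ and forms $W_{t+1}$ from its records.

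The rules for Step 3 are given in Section 3. Where several choices are possible, any measurable selection may be used. We denote the closed loop payoff by $J^{cl}$.

## 3. Convergence analysis

We replace the optimal equilibrium by a set $X^\star$ and write $\delta_t:=\operatorname{dist}(x_t,X^\star)$. None of the update rules uses this set.

**Assumption 3.1.** There are a nonempty compact set $X^\star\subset X$ and constants $K\ge1$, $d\ge0$ with the following properties.

(i) For every $r\in(0,1]$, the set $X^\star$ can be covered by at most $Kr^{-d}$ balls of radius $r$.

(ii) Every admissible process starting in $x_0$ satisfies $E\sum_{t\le T}\delta_t^2\le K(1+R_T)$ for all $T$.

The choice $X^\star=X$, $d=n$ is always possible. Smaller sets are discussed in Section 3.4.

All upper bounds rest on the following deterministic lemma. In its applications, $b_t$ is the error of the salvage value at $x_t$ before this state is visited, and $c_t$ is the error of the record made there. The proof adapts a covering argument for nearest neighbor distances, cf. Kulkarni and Posner (1995), to inexact records and to points outside the covered set.

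**Lemma 3.2.** *Let Assumption 3.1 (i) hold, and let $m\in\mathbb N$ and $\Lambda,M,\eta>0$. Let $x_t\in\mathbb R^n$, $b_t\in[0,\bar b]$ and $c_t\ge0$ satisfy*

$$b_t\le c_s+\Lambda|x_t-x_s|\qquad\text{whenever } s<t-m\text{ and }\delta_t\le Mb_t. \tag{3.3}$$

*Then, for all $T\ge1$,*

$$\sum_{t<T}b_t^2\le(1+\eta)^2\sum_{t<T}\Big(c_t^2+\frac{\delta_t^2}{M^2}\Big)+C(m+1)\,\nu\,\Phi_d(T).$$

*Here $C$ depends only on $K,d,\bar b,\Lambda,\eta$. The factor $\nu$ equals $1$ if $4M\Lambda\le\eta$, and $(2+4M\Lambda/\eta)^n$ otherwise.*

**Proof.** For $r\in(0,\bar b)$ put $\varrho=\eta r/(4\Lambda)$ and

$$I(r):=\{t<T:\ b_t>(1+\eta)r,\ c_t\le r,\ \delta_t\le Mr\}.$$

If $s,t\in I(r)$ and $s<t-m$, then (3.3) gives $|x_t-x_s|>4\varrho$. Hence a ball of radius $2\varrho$ contains $x_t$ for at most $m+1$ indices $t\in I(r)$.

Cover $X^\star$ by at most $K\max\{1,\varrho^{-d}\}\le Cr^{-d}$ balls of radius $\varrho$. The concentric balls of radius $\varrho+Mr$ contain all $x_t$ with $t\in I(r)$. Each of them is covered by at most $\nu$ balls of radius $2\varrho$. If $4M\Lambda\le\eta$ this holds because $Mr\le\varrho$, and otherwise it is the usual volume bound. Thus

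$$\#I(r)\le C(m+1)\nu\min\{T,r^{-d}\}.$$

Counting indices $t<T$, we have

$$\#\{b_t>(1+\eta)r\}\le\#\{c_t>r\}+\#\{\delta_t>Mr\}+\#I(r).$$

Multiply by $2r$ and integrate over $(0,\bar b)$. The left side becomes $(1+\eta)^{-2}\sum b_t^2$. The first two terms on the right give at most $\sum c_t^2$ and $M^{-2}\sum\delta_t^2$. Finally, $\int_0^{\bar b}2r\min\{T,r^{-d}\}\,dr\le C\Phi_d(T)$. For $d<2$ this is immediate, and for $d\ge2$ it follows by splitting the integral at $r=T^{-1/d}$. $\square$

For $N=1$ and salvage values with $W_t\ge V$, we define

$$b_0:=0,\qquad b_{t+1}^2:=W_t(x_{t+1})-V(x_{t+1}),\qquad c_t^2:=v_t-V(x_t). \tag{3.4}$$

The last quantity is nonnegative because $\mathcal TW_t\ge\mathcal TV=V$.

**Lemma 3.3.** *Let Assumption 3.1 hold, let $N=1$, and suppose $V\le W_t\le V+\bar b^2$ on $X$ for all $t$. Suppose that along every path the sequences (3.4) satisfy (3.3) with $m=1$, $M=\sqrt{2K}$ and a fixed $\Lambda$. Then*

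$$E\sum_{t<T}\big(\ell_t+\delta_t^2+v_t-V(x_t)\big)\le C\,\Phi_d(T)\qquad\text{for all }T\ge1, \tag{3.5}$$

*where $C$ depends only on $n,\beta,K,d,\bar b,\Lambda$.*

**Proof.** The definitions of $v_t$ and $\ell_t$ give

$$c_t^2+\ell_t=\beta E_tb_{t+1}^2. \tag{3.6}$$

Choose $\eta$ with $\beta(1+\eta)^2=(1+\beta)/2$. We sum (3.6), apply Lemma 3.2 to each path, and use Assumption 3.1 (ii). This yields

$$E\sum_{t<T}c_t^2+R_T\le\bar b^2+\beta E\sum_{t<T}b_t^2\le\bar b^2+\frac{1+\beta}2E\sum_{t<T}c_t^2+\frac{1+R_T}2+C\Phi_d(T).$$

Rearranging bounds $E\sum c_t^2$ and $R_T$. Assumption 3.1 (ii) then bounds $E\sum\delta_t^2$. $\square$

### 3.1. The case of concave problems with horizon one

**Assumption 3.4.**

(i) The set $\Omega$ is convex, $g$ is concave, and $\varphi$ is affine in $(x,u)$ for each $\xi$.

(ii) All admissible trajectories from $x_0$ remain in a compact set $X_0\subset\operatorname{int}X$.

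(iii) There is $L$ such that for each $x^\star\in X^\star$ there is $p\in\mathbb R^n$ with
$$|V(x)-V(x^\star)-\langle p,x-x^\star\rangle|\le L|x-x^\star|^2\qquad\text{for all }x\in X.$$

Suppose, for instance, that $\varphi(x,u,\xi)=u$, that the optimal pairs $(x^\star,u^\star)$ with $x^\star\in X^\star$ stay away from the boundary of $\Omega$, and that $\nabla g$ is Lipschitz near them. Then (iii) holds, because the smooth function $g(\cdot,u^\star)+\beta V(u^\star)$ touches the concave function $V$ from below at $x^\star$, as in Benveniste and Scheinkman (1979).

The planner starts from a constant $W_0\ge\max g/(1-\beta)$ and uses its shadow prices as slopes:

$$W_{t+1}(x):=\min\{W_t(x),\ v_t+\langle p_t,x-x_t\rangle\}. \tag{3.7}$$

**Theorem 3.5.** *If Assumptions 3.1 and 3.4 hold, then NMPC with $N=1$ and rule (3.7) satisfies (3.5). The constant depends only on $n$, $\beta$, $K$, $d$, $L$, $W_0-\inf V$ and $\operatorname{dist}(X_0,\partial X)$. If $d<2$, then almost surely $\sum_t\ell_t<\infty$ and $\operatorname{dist}(x_t,X^\star)\to0$.*

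**Proof.** By induction, $W_t$ is concave and $W_t\ge V$. Indeed, $\mathcal TW_t$ is then concave and has a supergradient at the interior point $x_t$. The new affine function lies above $\mathcal TW_t\ge V$. We may therefore take $\bar b^2=W_0-\inf V$, and it remains to verify (3.3).

Let $s<t-1$, $b=b_t$ and $\delta_t\le Mb$. The function

$$f(x):=v_s+\langle p_s,x-x_s\rangle-V(x)$$

is convex and nonnegative on $X$, and $f(x_s)=c_s^2$. Since the record of period $s$ enters $W_{t-1}$, we also have $f(x_t)\ge b^2$.

Choose $\varepsilon\in(0,1]$ with $\varepsilon\bar b\le\operatorname{dist}(X_0,\partial X)$. If $b\le c_s$ or $|x_t-x_s|\ge\varepsilon b$, then (3.3) holds for any $\Lambda\ge1/\varepsilon$. Otherwise $x_t\neq x_s$, and $x_t=x_s+\tau h$ with $|h|=\varepsilon b$ and $\tau=|x_t-x_s|/(\varepsilon b)\in(0,1)$.

The points $x_s$ and $x_s\pm h$ belong to $X$ and lie within $(M+2)b$ of one point of $X^\star$. Assumption 3.4 (iii) gives

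$$f(x_s+h)+f(x_s-h)-2f(x_s)\le4L(M+2)^2b^2 .$$

As $f\ge0$ and $c_s<b$, it follows that $f(x_s+h)\le C_1b^2$ with $C_1=2+4L(M+2)^2$. By convexity,

$$b^2\le f(x_t)\le c_s^2+\tau C_1b^2\le b\Big(c_s+\frac{C_1}\varepsilon|x_t-x_s|\Big).$$

This is (3.3) with $\Lambda=C_1/\varepsilon$, so Lemma 3.3 applies. For $d<2$ the last assertion follows from (3.5) by monotone convergence. $\square$

If $X^\star$ is a single optimal equilibrium, the planner thus converges to it exactly, although it looks only one period ahead and has not been told where the equilibrium is.

### 3.2. The case of nonconcave problems with horizon one

Without concavity, tangent planes are no longer upper bounds, and $V$ may have kinks at Skiba points. The first order condition of the one period problem can take the place of the missing smoothness.

**Assumption 3.6.** The problem is deterministic with $\varphi(x,u)=u$, and there are $L,L',\varepsilon>0$ with the following properties.

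(i) Each $g(x,\cdot)$ is defined on $X$ and has an $L$-Lipschitz gradient.

(ii) The function $V+\frac L2|\cdot|^2$ is convex and $L'$-Lipschitz on $X$.

(iii) If $\ell(x,u)\le\varepsilon^2$, then $U(x)$ contains the closed ball of radius $\varepsilon$ around $u$.

All three conditions hold if $U(x)=X$, the gradient of $g$ is Lipschitz on $X\times X$, and all optimal decisions lie in $\operatorname{int}X$. In this case (ii) follows from $V=\max_u\{g(\cdot,u)+\beta V(u)\}$, and (iii) follows by compactness.

We add an initial record $x_{-1}=x_0$, $v_{-1}\ge\max g/(1-\beta)$ and set

$$W_t(x):=\max\Big\{h(x):\ h\text{ affine},\ |\nabla h|\le L',\ h(x_s)\le v_s+\tfrac L2|x_s|^2\text{ for }-1\le s<t\Big\}-\tfrac L2|x|^2. \tag{3.8}$$

**Theorem 3.7.** *If Assumptions 3.1 and 3.6 hold, then NMPC with $N=1$ and rule (3.8) satisfies (3.5) with a constant independent of $T$. If $d<2$, then $\sum_t\ell_t<\infty$ and $\operatorname{dist}(x_t,X^\star)\to0$.*

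**Proof.** The function $W_t+\frac L2|\cdot|^2$ is convex and $L'$-Lipschitz, and $W_t(x_s)\le v_s$ for $s<t$. By (ii), $V+\frac L2|\cdot|^2$ is the maximum of its affine minorants of slope at most $L'$. Hence $W_t\ge V$ and $v_t\ge V(x_t)$ by induction. The difference $W_t-V$ is $2L'$-Lipschitz, and it is bounded by

$$\bar b^2:=v_{-1}-V(x_0)+2L'\operatorname{diam}X.$$

We verify (3.3) for all $s<t-1$. Write $b=b_t$ and $\Delta=|x_t-x_s|$. We may assume $c_s<b$ and $\Delta<b$, since otherwise any $\Lambda\ge1$ works. If $b\ge\varepsilon$, then $b^2\le c_s^2+2L'\Delta$ gives $b\le c_s+2L'\Delta/\varepsilon$.

Now let $b<\varepsilon$. By (3.6) we have $\ell_{t-1}\le\varepsilon^2$, so $U(x_{t-1})$ contains the ball of radius $b$ around $x_t$. On this ball consider

$$F:=g(x_{t-1},\cdot)+\beta W_{t-1}-v_{t-1},\qquad H:=g(x_{t-1},\cdot)+\beta V-v_{t-1}.$$

They satisfy $H\le F\le0$, $F(x_t)=0$ and $H(x_t)=-\beta b^2$. Both become convex when $L|\cdot-x_t|^2$ is added.

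The midpoint inequality for $F$ at $x_s$ and $2x_t-x_s$ gives $F(x_s)\ge-2L\Delta^2$. Convexity along the radius through $x_s$ gives $H(x_s)\le-\beta b^2+(L+1)b\Delta$. Therefore

$$\beta c_s^2\ge\beta\big(W_{t-1}(x_s)-V(x_s)\big)=F(x_s)-H(x_s)\ge\beta b^2-(3L+1)b\Delta .$$

Dividing by $\beta b$ and using $c_s<b$ yields $b\le c_s+(3L+1)\Delta/\beta$. Lemma 3.3 completes the proof. $\square$

### 3.3. The case of many states and discount factors close to 1

The constants obtained so far contain the factor $\nu$ of Lemma 3.2. They grow exponentially with $n$ and deteriorate as $\beta\to1$. In strongly concave problems a longer, but still fixed, horizon removes both effects.

**Assumption 3.8.** There are $a<1$ and $L\ge1$ with the following properties.

(i) The set $U(x)=U$ is convex and independent of $x$, and $\varphi(x,u,\xi)=A(\xi)x+B(\xi)u+c(\xi)$ with $\|A(\xi)\|\le a$ and $\|B(\xi)\|\le1$.

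(ii) The payoff $g$ is defined on $\mathbb R^n\times U$, is strongly concave with modulus $1$, and has an $L$-Lipschitz gradient. Moreover, $|\nabla g|\le L$ on $X\times U$ and $\operatorname{diam}X\le L$.

Put $\bar L=L/(1-a)$, and let $\mathcal W$ be the set of concave functions on $\mathbb R^n$ with $\bar L$-Lipschitz gradient. Equivalently, $W\in\mathcal W$ if $W$ is concave and $W+\frac{\bar L}2|\cdot|^2$ is convex.

Since $L+a^2\bar L\le\bar L$, the operator $\mathcal T$ maps $\mathcal W$ into itself. Hence $V=\lim_k\mathcal T^k0$, now defined on all of $\mathbb R^n$, belongs to $\mathcal W$. At the maximizing $u$ we have the envelope formula

$$\nabla\mathcal TW(x)=\nabla_xg(x,u)+\beta E\big[A^\top\nabla W(\varphi(x,u,\xi))\big].$$

In particular, $|\nabla V|\le\bar L$ on $X$.

The planner now attaches a tolerance $e_s$ to each shadow price. In period $t$ it chooses any $W_t\in\mathcal W$ with

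$$|\nabla W_t(x_0)|\le\bar L,\qquad|\nabla W_t(x_s)-p_s|\le e_s\quad\text{for all }s<t. \tag{3.9}$$

After computing its plan it sets

$$e_t^2:=\frac{\beta^N}NE_t\,r_t(\hat x_N)^2,\qquad\text{where }r_t(x):=\min\Big\{1,\ \min_{s<t}\big(e_s+|x-x_s|\big)\Big\}. \tag{3.10}$$

A price is thus trusted if the plan that produced it ends near states with trusted prices.

The next lemma shows that errors in the slope of the salvage value are damped along the plan, uniformly in $\beta$. Its proof is a version of the value loss method, see McKenzie (1986). Let $q:=1-(1-a)^2/(4L^2)$.

**Lemma 3.9.** *Let Assumption 3.8 hold, and let $W\in\mathcal W$ and $x\in X$. Let $(\hat x_k,\hat u_k)$ be the optimal $N$ period plan from $x$ with salvage value $W$, and let $p$ be its shadow price. Let $(x_k^*,u_k^*)$ be the infinite horizon optimal process from $x$, driven by the same shocks. Put*

$$D:=\beta^N\min\big\{E|(\nabla W-\nabla V)(\hat x_N)|^2,\ E|(\nabla W-\nabla V)(x_N^*)|^2\big\}.$$

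*Then, with $C$ depending only on $a$ and $L$,*

$$\beta^NE|\hat x_N-x_N^*|^2\le4D,\qquad|p-\nabla V(x)|^2+\ell(x,\hat u_0)\le Cq^ND .$$

**Proof.** The costates are $\hat\lambda_k=\nabla\mathcal T^{N-k}W(\hat x_k)$ and $\lambda_k^*=\nabla V(x_k^*)$. For $k<N$ both processes satisfy

$$\lambda_k=\nabla_xg+\beta E_k[A^\top\lambda_{k+1}],\qquad\big\langle\nabla_ug+\beta E_k[B^\top\lambda_{k+1}],\,u-u_k\big\rangle\le0\quad\text{for all }u\in U.$$

Let $\Delta$ denote the plan minus the optimal process. For a variable $Y_k$ of date $k$ write $\|Y_k\|^2=\beta^kE|Y_k|^2$. Define

$$I_k=\beta^kE\langle\Delta\lambda_k,\Delta x_k\rangle,\qquad F_k=\|\Delta x_k\|^2+\|\Delta u_k\|^2,\qquad H_k=\|\Delta\lambda_k\|^2 .$$

We insert $\Delta x_{k+1}=A\Delta x_k+B\Delta u_k$ into $I_{k+1}$ and use the two optimality conditions. Together with strong concavity this gives

$$I_{k+1}\ge I_k-\beta^kE\big\langle\Delta\nabla g,(\Delta x_k,\Delta u_k)\big\rangle\ge I_k+F_k. \tag{3.11}$$

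Since $I_0=0$, all $I_k$ are nonnegative. The dynamics and the costate equation give

$$\|\Delta x_{k+1}\|^2\le2F_k,\qquad H_k\le\big(L\sqrt{F_k}+a\sqrt{H_{k+1}}\big)^2\le\frac{L^2}{1-a}F_k+aH_{k+1}.$$

Let $\gamma=(1-a)/(2L^2)$ and $Q_k=I_k+\gamma H_k$. These inequalities imply

$$Q_k\le Q_{k+1}-\tfrac12F_k-\gamma(1-a)H_{k+1},\qquad Q_{k+1}\le\sqrt{2F_kH_{k+1}}+\gamma H_{k+1}\le\tfrac12F_k+2H_{k+1}.$$

Hence $Q_k\le qQ_{k+1}$ for all $k<N$.

At the terminal date write $\Delta\lambda_N=Y+Z$, where $Y$ is the difference $\nabla W-\nabla V$ that attains the minimum in $D$. Then $Z$ is the increment of $\nabla V$ or of $\nabla W$ between $x_N^*$ and $\hat x_N$. In either case $\langle Z,\Delta x_N\rangle\le0$ and $|Z|\le\bar L|\Delta x_N|$. By (3.11),

$$\|\Delta x_N\|^2\le2F_{N-1}\le2I_N\le2\sqrt D\,\|\Delta x_N\| .$$

This proves the first assertion. It also gives $I_N\le2D$ and $H_N\le(1+2\bar L)^2D$. Therefore $Q_0+Q_1\le Cq^ND$, where $Q_0=\gamma|p-\nabla V(x)|^2$.

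Finally, concavity and the optimality condition for $\hat u_0$ give $g(x,u_0^*)-g(x,\hat u_0)\le\beta E\langle\hat\lambda_1,\Delta x_1\rangle$. Since $V\in\mathcal W$,

$$V(x_1^*)-V(\hat x_1)\le-\langle\lambda_1^*,\Delta x_1\rangle+\tfrac{\bar L}2|\Delta x_1|^2.$$

Combining the two, $\ell(x,\hat u_0)\le I_1+\bar LF_0\le(1+\bar L)Q_1$. $\square$

**Theorem 3.10.** *Let Assumptions 3.1 and 3.8 hold. There are $N_0$ and $C$, depending only on $a,L,K,d$, such that for every $N\ge N_0$ the rule (3.9), (3.10) is well defined and*

$$R_T\le CNq^N\Phi_d(T)\quad\text{for all }T\ge1,\qquad V(x_0)-J^{cl}\le CNq^N\,\Phi_d\Big(\frac1{1-\beta}\Big).$$

**Proof.** Throughout, $C$ denotes constants depending only on $a,L,K,d$.

We first show by induction that $V$ satisfies (3.9), so that a choice of $W_t$ exists. This is true for $t=0$. If it is true in period $t$, then the Lipschitz continuity of both gradients gives

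$$|\nabla W_t-\nabla V|\le4L\bar L\,r_t\quad\text{on }X.$$

Lemma 3.9, with the first term in $D$, yields $|p_t-\nabla V(x_t)|^2\le CNq^Ne_t^2$. This is at most $e_t^2$ for large $N$, which completes the induction.

Let $x_N^*$ be the optimal state $N$ periods after $x_t$, driven by the shocks $\xi_t,\dots,\xi_{t+N-1}$. Put $G_t:=\beta^NE_t\,r_t(x_N^*)^2\le1$. The function $r_t$ is $1$-Lipschitz. Hence Lemma 3.9, now with the second term in $D$, gives

$$\ell_t\le Cq^NG_t,\qquad e_t^2\le CG_t/N. \tag{3.12}$$

Next we compare $x_N^*$ with the state $x_{t+N}$ that is actually reached. Following the closed loop for $N$ periods from $x_t$ and acting optimally afterwards loses $E_t\sum_{k<N}\beta^k\ell_{t+k}$. The total payoff is strongly concave on the convex set of admissible processes from $x_t$, so this loss is at least $\frac12\beta^NE_t|x_{t+N}-x_N^*|^2$. With $b_{t+N}:=r_t(x_{t+N})$, and $b_t:=0$ for $t<N$, we obtain

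$$G_t\le2E_tb_{t+N}^2+4\sum_{k<N}E_t\ell_{t+k}. \tag{3.13}$$

By the definition of $r_t$, condition (3.3) holds with $c_t=e_t$, $m=N$ and $\Lambda=\bar b=1$. We apply Lemma 3.2 with $\eta=1$ and $M=1/4$, so that $\nu=1$. Writing $G=E\sum_{t<T}G_t$, we get

$$E\sum_{t<T}b_t^2\le CG/N+64K(1+R_T)+CN\Phi_d(T).$$

By (3.12), $R_T\le R_{T+N}\le Cq^N(G+N)$. Summing (3.13) therefore gives

$$G\le2N+2E\sum_{t<T}b_t^2+4NR_{T+N}\le C\big(N^{-1}+Nq^N\big)G+CN\Phi_d(T).$$

For large $N$ the coefficient of $G$ on the right is at most $1/2$. Thus $G\le CN\Phi_d(T)$, and (3.12) gives the first bound.

The weights $(1-\beta)\beta^{T-1}$ in (2.2) form a probability distribution with mean $1/(1-\beta)$. Since $\Phi_d$ is concave, Jensen's inequality gives the second bound. $\square$

The horizon $N_0$ does not depend on the desired accuracy. Once it is reached, the average loss $R_T/T$ tends to zero without any further increase of $N$.

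### 3.4. The turnpike set

Assumption 3.1 (ii) follows from exponential stability of the optimal dynamics. Let $\pi(x,\xi)$ denote the optimal successor of $x$.

**Proposition 3.11.** *Let $X_0\subset X$ be compact, contain $x_0$, and be invariant under all admissible controls. Suppose that on $X_0$ the maps $\pi(\cdot,\xi)$ are uniformly Lipschitz and*

$$E|\varphi(x,u,\xi)-\pi(x,\xi)|^2\le C_0\,\ell(x,u). \tag{3.14}$$

*(i) Suppose there are $k\in\mathbb N$ and $\rho<1$ such that, after $k$ optimal steps from any $x\in X_0$, the root mean square distance to $X^\star$ is at most $\rho\operatorname{dist}(x,X^\star)$. Then Assumption 3.1 (ii) holds.*

*(ii) Suppose $\xi$ takes $S$ values and each $\pi(\cdot,\xi)$ is a contraction on $X_0$ with factor $\rho\in(0,1)$. Then Assumption 3.1 holds with $d=\ln S/\ln(1/\rho)$, and $K$ depends only on $S$, $\rho$, $C_0$ and $\operatorname{diam}X$.*

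**Proof.** (i) Replace the decisions in periods $t+k-1,\dots,t$ by the optimal feedback, one at a time. The Lipschitz property and (3.14) give

$$(E\delta_{t+k}^2)^{1/2}\le\rho\,(E\delta_t^2)^{1/2}+C\sum_{i<k}(E\ell_{t+i})^{1/2}. \tag{3.15}$$

Taking the Euclidean norm over $t\le T-k$ yields

$$(1-\rho)\Big(E\sum_{t\le T}\delta_t^2\Big)^{1/2}\le\sqrt k\operatorname{diam}X+Ck\sqrt{R_T}.$$

(ii) By Hutchinson (1981) there is a nonempty compact set with $X^\star=\bigcup_\xi\pi(X^\star,\xi)$. For every $j$ it is a union of $S^j$ sets of diameter at most $\rho^j\operatorname{diam}X$, which gives the covering bound. Part (i) applies with $k=1$. $\square$

Under Assumption 3.8, inequality (3.14) holds with $C_0=2$. The sets in (ii) are the fractal steady states studied by Montrucchio and Privileggi (1999). The bound on their dimension does not involve $n$, and $d<2$ means $S\rho^2<1$.

## 4. A lower bound

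We say that a planner has *foresight $N$* if its decision in period $t$ depends on the payoff only through the values and derivatives of $g$ at states reachable within $N$ periods from $x_0,\dots,x_t$. It may know the dynamics, the discount factor, the number $T$ and the class of possible payoffs. It may randomize and has unlimited memory and computing power. On the smooth problems constructed below, the schemes of Theorems 3.5 and 3.10 are of this kind.

**Theorem 4.1.** *For every $d>2$ there are $c>0$ and fixed values of the dimension $n$ and of the constants in Assumptions 3.1, 3.4 and 3.8 with the following property. For every $N$ there is $T_0\in\mathbb N$ such that, for all $\beta\in[1/2,1)$, all $T\ge T_0$ and every planner with foresight $N$, some problem satisfying these assumptions has*

$$R_T\ge c^N\,T^{1-2/d}.$$

*If $1/(1-\beta)\ge T_0$, then some such problem has $V(x_0)-J^{cl}\ge c^N(1-\beta)^{-(1-2/d)}$.*

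**Proof.** We hide independent signs in small cells of a Cantor set. The optimal decision depends on cells just beyond the horizon, which the planner has usually not seen.

*The problems.* Choose an integer $S$ with $\rho:=S^{-1/d}\le1/4$. Let $\xi$ be uniform on the $S$ coordinate unit vectors of $\mathbb R^S$. The state is $x=(y,z)\in\mathbb R\times\mathbb R^S$, with

$$y_{t+1}=u_t\in[-1,1],\qquad z_{t+1}=\rho z_t+\xi_t .$$

Let $Z$ be the set of sums $\sum_{i\ge0}\rho^iw_i$ of such unit vectors. We identify a point of $Z$ with its word $w_0w_1\dots$, so that each shock adds a letter in front. Take $X=[-2,2]\times\{|z|\le2\}$, $X_0=[-1,1]\times Z$ and $x_0=(0,z_0)$ with $z_0\in Z$.

Let $j$ be minimal with $S^j\ge4TS^N$, and put $r=\rho^j\ge(4TS^{N+1})^{-1/d}$. A *cell* consists of the points of $Z$ with given first $j$ letters. Cells have diameter at most $2r$ and mutual distance at least $3r$.

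For each cell $w$ choose a smooth function $\chi_w$ with values in $[0,1]$ that equals $1$ near $w$ and vanishes at distances of $r$ or more from $w$. Its first and second derivatives can be taken of order $r^{-1}$ and $r^{-2}$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For signs $s_w=\pm1$ define

$$g(y,z,u):=-y^2-|z|^2-u^2+\rho yu+\varepsilon r\,y\,\chi(y/r)\sum_ws_w\chi_w(z).$$

Fix $\varepsilon\in(0,1/2]$, depending only on $S$, so that the Hessian of the last term has norm at most $1/2$. Then Assumption 3.8 holds with constants depending only on $d$. Since $V\in\mathcal W$, so does Assumption 3.4.

*The optimal policy.* The optimal decision $\mu(y,z)$ maximizes $-u^2+\rho yu$ plus a concave function of $u$ that does not depend on $y$. Hence $\mu$ is $\frac18$-Lipschitz in $y$, and $\ell(x,u)\ge(u-\mu(x))^2$.

Let $f(z)=\varepsilon rs_w$ on the cell $w$. As long as $|y_t|\le r$ for all $t$, the Euler equation reads

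$$(2+2\beta)u_t=\rho y_t+\beta E_t[\rho u_{t+1}+f(z_{t+1})].$$

It is solved by $u_t=\alpha y_t+\psi(z_t)$, where $\alpha\in[\rho/4,\rho/2]$ satisfies $\alpha(2+2\beta-\beta\rho\alpha)=\rho$ and

$$\psi(z):=\frac1\rho\sum_{i\ge1}(\alpha\beta)^iE[f(z_i)\mid z_0=z].$$

Since $|\psi|\le\varepsilon r$, this rule keeps $y_t$ in $[-r,r]$. The problem is concave and the gradients are bounded, so the Euler equation is sufficient. Thus $\mu(y,z)=\alpha y+\psi(z)$ for $|y|\le r$ and $z\in Z$.

*The turnpike set.* Let $\sigma$ delete the first letter of a word. Put $\kappa(z)=\sum_{l\ge1}\alpha^{l-1}\psi(\sigma^lz)$ and $X^\star=\{(\kappa(z),z):z\in Z\}$. Then $|\kappa|\le r$ and $\kappa(z_{t+1})=\mu(\kappa(z_t),z_t)$.

The function $\psi$ depends only on the first $j$ letters, and $\alpha\le\rho$. Hence $|\kappa(z)-\kappa(z')|\le2\rho^i$ whenever $z$ and $z'$ share their first $i$ letters. So $X^\star$ is a union of $S^i$ sets of diameter at most $4\rho^i$, which gives Assumption 3.1 (i).

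The deviation $\zeta_t=y_t-\kappa(z_t)$ satisfies $|\zeta_0|\le r$ and $|\zeta_{t+1}|\le\frac18|\zeta_t|+\sqrt{\ell_t}$. Therefore

$$\sum_{t\le T}\zeta_t^2\le\Big(\frac87\Big)^2\Big(r^2+\sum_{t<T}\ell_t\Big),$$

which gives Assumption 3.1 (ii). For $\omega_t:=y_{t+1}-\alpha y_t-\psi(z_t)=\zeta_{t+1}-\alpha\zeta_t$ it also gives

$$\sum_{t<T}\omega_t^2\le2\Big(r^2+\sum_{t<T}\ell_t\Big). \tag{4.16}$$

*The information of the planner.* Let the signs be independent and uniform. Call a cell *seen* in period $t$ if it is reachable within $N$ periods from one of $z_0,\dots,z_t$. The decisions up to period $t$ depend on the signs of seen cells only.

Let $j\le t<T$, and let $w$ be the cell of $z_{t+N+1}$. If $w$ is seen in period $t$, then for some $s\le t$ and $0\le i\le N$ the words of $z_{t+N+1-i}$ and $z_s$ share their first $j-i$ letters. This requires each of $j-i$ shocks to equal a letter of strictly earlier date, which has probability $S^{i-j}$. So $w$ is seen with probability at most $2TS^{N-j}\le1/2$.

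Condition on the shocks, on the planner's randomization and on all signs except $s_w$. If $w$ is not seen, then $y_{t+1}-\alpha y_t$ does not depend on $s_w$. The coefficient of $s_w$ in $\psi(z_t)$ is at least $\varepsilon r(\rho/(8S))^{N+1}$. Hence

$$E\omega_t^2\ge\tfrac12\varepsilon^2r^2\Big(\frac\rho{8S}\Big)^{2N+2}\qquad\text{for }j\le t<T.$$

For large $T$ we have $j\le T/2$. By (4.16), the average of $R_T$ over the signs is then at least

$$\Big(\tfrac18\varepsilon^2\big(\rho/(8S)\big)^{2N+2}\,T-1\Big)r^2.$$

For $T\ge T_0(N,d)$ this is at least $c^NT^{1-2/d}$, with $c>0$ depending only on $d$. Some choice of signs does at least as badly as the average.

For the last assertion take $T=\lfloor1/(1-\beta)\rfloor$. Then $\beta^t\ge1/4$ for $t<T$, so (2.2) gives $V(x_0)-J^{cl}\ge R_T/4$. It remains to decrease $c$. $\square$

For this class, $N\ge N_0$ and large $T$, the best worst case loss per period lies between $c^NT^{-2/d}$ and $CNq^NT^{-2/d}$. It falls exponentially with foresight and only polynomially with experience.

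## 5. Examples

### 5.1. The basic growth model

Consider the growth model with logarithmic utility and output $Ae^zx^\alpha$, $0<\alpha<1$, which serves as the test case in Grüne, Semmler and Stieler (2015). The optimal saving rate is $\alpha\beta$. Without a salvage value, NMPC saves the fraction

$$\alpha\beta\,\frac{1-(\alpha\beta)^{N-1}}{1-(\alpha\beta)^N}$$

in every period. Hence $R_T$ grows linearly in $T$ for every $N$.

Take $k=\ln x$ as the state. Let the control $u$ be the logarithm of the saving rate, restricted to a compact interval of negative numbers around $\ln(\alpha\beta)$. The model becomes

$$g=\ln A+\alpha k+z+\ln(1-e^u),\qquad k^+=\ln A+\alpha k+z+u,\qquad z^+=\rho z+\xi .$$

For $|\rho|<1$ and bounded shocks, Assumption 3.4 holds on suitable ellipsoids, because the dynamics is affine and stable and $V$ is affine. Theorem 3.5 with $X^\star=X_0$ gives $R_T=O(\ln T)$ for horizon one. The loss is measured against the true stochastic optimum.

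Without shocks, Proposition 3.11 (i) applies to the optimal equilibrium. The closed loop then converges to it with finite total loss.

### 5.2. Chaos and multiple domains of attraction

Let $X$ be an interval, $U(x)=X$ and $\varphi(x,u)=u$. Suppose that $g$ has a Lipschitz gradient and that optimal decisions are interior. Theorem 3.7 with $X^\star=X$ shows that the total loss is finite. No assumption on the optimal dynamics is needed. It may have Skiba points, or be chaotic as in Boldrin and Montrucchio (1986). With two states the same argument gives $R_T=O(\ln T)$.

In any dimension, Theorem 3.7 with $X^\star=X$ gives $R_T=o(T)$. If the closed loop converges to a point $\bar x$, continuity then forces $\ell(\bar x,\bar x)=0$, so staying at $\bar x$ is globally optimal from $\bar x$. The short horizon therefore creates no spurious long run equilibria. Early decisions may, however, move the state into the domain of attraction of a different optimal equilibrium.

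## 6. Some implementational aspects

Each rule adds one record per period, so the memory grows linearly with time. If $\xi$ takes finitely many values, rule (3.7) leads to a concave program with one linear constraint per record and shock value.

With rule (3.8), the affine function $h$ can be included among the decision variables. The resulting program is in general not concave, and Theorem 3.7 requires its global solution.

Finding $W_t$ in (3.9) is a finite dimensional convex feasibility problem, by the interpolation conditions of Taylor et al. (2017). The plan in Theorem 3.10 is a stochastic program with $N$ stages, so its size grows with the number of shock sequences of length $N$. We have assumed that all these problems are solved exactly, and we have not optimized the constants.

## 7. Conclusion

In the three classes of problems studied here, NMPC can obtain its salvage value from its own plans, and a fixed horizon then suffices to make the average loss vanish. The rate is governed by the dimension of the set on which the optimal dynamics settles. Below dimension two, the total loss is finite. Above dimension two it grows at most like $T^{1-2/d}$, and for the concave classes no planner with bounded foresight has a better exponent in the worst case.

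Several questions remain open. We do not know whether the logarithm at $d=2$ is necessary, and the problem in our lower bound depends on $T$. We also do not know whether constants independent of the state dimension are possible with horizon one, or whether Theorem 3.7 extends to general nonlinear dynamics.

## References

Barros, P., Guigues, V., 2026. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161.

Barros, P., Guigues, V., Liang, J., Monteiro, R., 2026. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203.

Barto, A.G., Bradtke, S.J., Singh, S.P., 1995. Learning to act using real-time dynamic programming. Artif. Intell. 72, 81–138.

Benveniste, L.M., Scheinkman, J.A., 1979. On the differentiability of the value function in dynamic models of economics. Econometrica 47, 727–732.

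Birge, J.R., Zhao, G., 2007. Successive linear approximation solution of infinite-horizon dynamic stochastic programs. SIAM J. Optim. 18, 1165–1186.

Boldrin, M., Montrucchio, L., 1986. On the indeterminacy of capital accumulation paths. J. Econ. Theory 40, 26–39.

Faulwasser, T., Zanon, M., 2020. Primal or dual terminal constraints in economic MPC? Comparison and insights. arXiv:2007.14306.

Grüne, L., 2013. Economic receding horizon control without terminal constraints. Automatica 49, 725–734.

Grüne, L., Semmler, W., Stieler, M., 2015. Using nonlinear model predictive control for dynamic decision problems in economics. J. Econ. Dyn. Control 60, 112–133.

Hutchinson, J.E., 1981. Fractals and self similarity. Indiana Univ. Math. J. 30, 713–747.

Judd, K.L., Maliar, L., Maliar, S., 2011. Numerically stable and accurate stochastic simulation approaches for solving dynamic economic models. Quant. Econ. 2, 173–210.

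Korf, R.E., 1990. Real-time heuristic search. Artif. Intell. 42, 189–211.

Kulkarni, S.R., Posner, S.E., 1995. Rates of convergence of nearest neighbor estimation under arbitrary sampling. IEEE Trans. Inf. Theory 41, 1028–1039.

Lan, G., 2022. Complexity of stochastic dual dynamic programming. Math. Program. 191, 717–754.

Leclère, V., 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Mair, J., Schwenkel, L., Müller, M.A., Allgöwer, F., 2026. On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation. arXiv:2604.12840.

McKenzie, L.W., 1986. Optimal economic growth, turnpike theorems and comparative dynamics. In: Handbook of Mathematical Economics, vol. III. North-Holland, Amsterdam, pp. 1281–1355.

Montrucchio, L., Privileggi, F., 1999. Fractal steady states in stochastic optimal control models. Ann. Oper. Res. 88, 183–197.

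Müller, M.A., Grüne, L., 2016. Economic model predictive control without terminal constraints for optimal periodic behavior. Automatica 70, 128–139.

Ni, C., Yang, L.F., Wang, M., 2019. Learning to control in metric space with optimal regret. In: Proceedings of the 57th Allerton Conference on Communication, Control, and Computing.

Pereira, M.V.F., Pinto, L.M.V.G., 1991. Multi-stage stochastic optimization applied to energy planning. Math. Program. 52, 359–375.

Rosolia, U., Borrelli, F., 2018. Learning model predictive control for iterative tasks. A data-driven control framework. IEEE Trans. Autom. Control 63, 1883–1896.

Schwenkel, L., Hadorn, A., Müller, M.A., Allgöwer, F., 2024. Linearly discounted economic MPC without terminal conditions for periodic optimal operation. Automatica 159, 111393.

Sinclair, S.R., Banerjee, S., Yu, C.L., 2023. Adaptive discretization in online reinforcement learning. Oper. Res. 71, 1636–1652.

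Taylor, A.B., Hendrickx, J.M., Glineur, F., 2017. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307–345.

Woodford, M., 2019. Monetary policy analysis when planning horizons are finite. NBER Macroecon. Annu. 33, 1–50.

Zanon, M., Faulwasser, T., 2018. Economic MPC without terminal constraints: gradient-correcting end penalties enforce asymptotic stability. J. Process Control 63, 1–14.
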